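\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{thmtools,thm-restate}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\WFR}{WFR}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Phase Transition for Wasserstein-Fisher-Rao Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near snapshots of a common shape, the path-space spline problem in Wasserstein-Fisher-Rao space has two phases, separated by the sign of a number $\Lambda$ computed from the knots and the total masses. If $\Lambda>0$ and the shapes are close to one smooth positive density on a smooth bounded domain, the spline is unique, is carried by a flow of diffeomorphisms, and has nearly the value of the intrinsic spline problem, with constants independent of the number of knots. If $\Lambda<0$, the dimension is at least two and the masses obey an explicit bound, then small smooth interior changes of shape do not affect the optimal cost, and optimal splines realize all such changes at any finite set of intermediate times. Finely sampled linear growth is in the first phase. Finely sampled exponential growth, by a factor of at most four, is in the second.
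\end{abstract}

\section{Introduction}

Suppose a population is observed at times $0=t_0<\dots<t_N=1$, $N\ge2$, as positive measures $\mu_0,\dots,\mu_N$ on $\R^d$ with masses $m_i>0$. Does the requirement of least acceleration single out one history of the population? This matters when splines are used to infer the fates of proliferating cells \citep{schiebinger2019}, since the trajectories are then the output of the method.

The natural geometry for the question is the Wasserstein-Fisher-Rao (WFR) metric \citep{kondratyev2016,chizat2018,liero2018}. A curve in this space is driven by a potential $\alpha_t$ through
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\Div(\mu_t\nabla\alpha_t)=4\alpha_t\mu_t .
\end{equation}
\citet{clancy2022} computed its covariant acceleration, whose potential is $a_t=\partial_t\alpha_t+\frac12|\nabla\alpha_t|^2+2\alpha_t^2$, and posed two variational problems. The intrinsic or \emph{$E$-spline} problem is
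\begin{equation}\label{eq:E}
\mathcal E=\inf\Big\{\int_0^1\!\!\int\big(|\nabla a_t|^2+4a_t^2\big)\,d\mu_t\,dt\ :\ \mu_{t_i}=\mu_i\Big\}.
\end{equation}
The path-space or \emph{$P$-spline} problem concerns particles $z=(x,r)$, with position $x$ and mass $r^2$, moving on the cone $\mathfrak C$ with metric $r^2|dx|^2+dr^2$. The integrated squared acceleration of a particle is
\[
\cost(z)=\int_0^1|r\ddot x+2\dot r\dot x|^2+\big(\ddot r-r|\dot x|^2\big)^2\,dt .
\]
A measure $P$ on paths has marginals $\mu^P_t=(x_t)_\#(r_t^2P)$, and the problem is
\begin{equation}\label{eq:P}
\mathcal P=\inf\Big\{\int\cost\,dP\ :\ \mu^P_{t_i}=\mu_i\Big\}.
\end{equation}
They proved that $\mathcal P\le\mathcal E$. They did not address whether minimizers are unique, whether they assign one trajectory to each initial position, or how large the gap is.

These questions are hard already in the balanced $W_2$ problem of \citet{chen2018} and \citet{benamou2019}. The first of these papers leaves uniqueness open and argues that solutions induced by maps should not be expected. Examples without such solutions appear in \citet[Proposition~7]{benamou2019}, and a non-deterministic Gaussian solution in \citet[Proposition~1]{chewi2020}. Maps are available in phase space, under assumptions on the joint law of position and velocity (\citealp[Theorem~3.3]{chen2018}; \citealp[Proposition~8]{benamou2019}; see also \citealp{brigati2025}). For three knots, the multimarginal theory of \citet{pass2012} bounds the dimension of an optimal plan by $2d$, whereas a smooth map has a graph of dimension $d$. Outside explicit families of data, we know of no result that derives uniqueness and smooth maps from the snapshots alone.

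We show that in WFR space, for snapshots of nearly the same shape, the answer is decided by the masses. Let $s$ be the natural cubic spline through the numbers $\sqrt{m_i}$, and if $s>0$ put
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\min\Big\{\int_0^1\frac{\dot\ell^2}{s^2}-\frac{2\ddot s}{s^3}\,\ell^2\,dt\ :\ \ell\in H^1(0,1),\ \int_0^1\ell^2dt=1\Big\}.
\end{equation}
When $s$ is not affine, $\Lambda(s)$ is positive if $s$ is concave and negative if $s$ is convex. We prove that 1) if $\Lambda>0$ and the shapes are close to a smooth positive density on a smooth bounded domain, the $P$-spline is unique, stable and induced by diffeomorphisms, uniformly in the knots; 2) if $\Lambda<0$, $d\ge2$ and the masses satisfy the bound \eqref{eq:M} below, the $P$-spline problem does not detect small smooth interior changes of shape, at the knots or between them; and 3) under the same bound, $\mathcal E=\mathcal P$ for all data of constant shape exactly when $\Lambda\ge0$.

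\section{The Mass Spline}

In this section we fix notation and study a lower bound for $\mathcal P$ that involves only the masses.

\subsection{Paths on the Cone}

For a Hilbert space $Y$, let $H(Y)=H^2([0,1];Y)$ with norm
\[
\|u\|^2=|u(0)|^2+|u(1)|^2+\int_0^1|\ddot u|^2dt,
\]
and let $H=H(\R)$. The natural cubic spline $S[a_i]$ is the element of least norm with values $a_i$ at the knots. Sobolev spaces in the space variable are written $W^k=W^{k,2}$.

A \emph{path} is a pair $(x,r)\in H(\R^d)\times H$ with $r>0$.\footnote{Allowing paths through the vertex does not lower the values we find; see the remark in Appendix~\ref{app:calibration}.} A \emph{plan} is a finite Borel measure on paths, and it is \emph{admissible} if $\mu^P_{t_i}=\mu_i$ for all $i$. Cost and marginals are homogeneous of degree two in $r$. By rescaling and reweighting the paths we can therefore arrange that $r_0=\sqrt{m_0}$, without changing either. We call such paths and plans \emph{normalized}. The cone distance is
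\[
d_{\mathfrak C}\big((x,r),(x',r')\big)^2=r^2+r'^2-2rr'\cos(|x-x'|\wedge\pi),
\]
and for any measure on pairs of points of the cone, the integral of $d_{\mathfrak C}^2$ bounds $\WFR^2$ between the two projected measures \citep{liero2018}.

The infimum \eqref{eq:E} is taken over \emph{regular} curves, by which we mean solutions of \eqref{eq:ce} with $\alpha\in H^1([0,1];C^2_b(\R^d))$. This regularity suffices for the chain rule computation behind the following result.

\begin{theorem}\label{thm:CS}\citep[Theorem~6]{clancy2022}
A regular curve is the curve of marginals of the normalized plan carried by the solutions of $\dot x=\nabla\alpha_t(x)$, $\dot r=2\alpha_t(x)r$, and its $E$-cost equals the cost of this plan.
\end{theorem}

Every path can be unrolled into the plane. Set $\Lv=r^2\dot x$, $\theta_t=\int_0^t|\dot x|$ and $\psi^z=re^{\ii\theta}\in H(\C)$. Since $r\ddot x+2\dot r\dot x=\dot\Lv/r$ and $\ddot\psi^z=e^{\ii\theta}\big(\ddot r-r\dot\theta^2+\frac{\ii}{r}\frac{d}{dt}|\Lv|\big)$,
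\begin{equation}\label{eq:unroll}
\cost(z)=\int_0^1|\ddot\psi^z|^2dt+\int_0^1r^{-2}\Big(|\dot\Lv|^2-\big(\tfrac{d}{dt}|\Lv|\big)^2\Big)dt\ \ge\ \int_0^1|\ddot\psi^z|^2dt .
\end{equation}

\subsection{The Threshold}

Inequality \eqref{eq:unroll} suggests a spline problem in the plane in which only the moduli are prescribed:
\begin{equation}\label{eq:V}
V=\inf\Big\{\int_0^1|\ddot\psi|^2dt\ :\ \psi\in H(\C),\ |\psi(t_i)|^2=m_i\Big\}.
\end{equation}
We call a minimizer a \emph{mass spline}. The real curve $s$ is a competitor, and $\Lambda$ tells whether it pays to leave the real axis. Indeed, suppose $s>0$. As $s$ is a natural spline, there are numbers $\lambda_i$ with $\int\ddot s\ddot v=\sum_i\lambda_is(t_i)v(t_i)$ for all $v\in H$. Put $q(v)=\int\ddot v^2-\sum_i\lambda_iv(t_i)^2$. Expanding $q(su)=\int|(su)''|^2-\ddot s\,(su^2)''$ gives the Jacobi-type identity
\begin{equation}\label{eq:jacobi}
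q(su)=Q(u):=\int_0^1|s\ddot u+2\dot s\dot u|^2-2s\ddot s|\dot u|^2\,dt=\int_0^1\frac{|\dot\ell|^2}{s^2}-\frac{2\ddot s}{s^3}|\ell|^2\,dt,\qquad \ell=s^2\dot u .
\end{equation}
Thus $q\ge0$ if and only if $\Lambda(s)\ge0$. Quadratic forms are applied to vector-valued functions by summing over components.

When $\Lambda<0$ we will assume that
\begin{equation}\label{eq:M}
\int_0^1\ddot s^2\,dt<\tfrac34\min(m_0,m_N).\tag{M}
\end{equation}
This keeps the mass spline inside a quarter of the plane.

\begin{restatable}{prop}{massprop}\label{prop:mass}
\leavevmode
\begin{enumerate}
\item[(i)] The infimum $V$ is attained. There are numbers $\lambda_i^*$ with $\sum_i\lambda_i^*m_i=V$ such that the form $q^*(v)=\int\ddot v^2-\sum_i\lambda^*_iv(t_i)^2$ is nonnegative on $H$ and has a kernel of dimension at most two. Every path satisfies $\cost(z)\ge\sum_i\lambda_i^*r_{t_i}^2$, and so $\mathcal P\ge V$.
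\item[(ii)] If $s>0$ and $\Lambda(s)\ge0$, then $V=\int\ddot s^2$.
\item[(iii)] Condition \eqref{eq:M} implies $s>0$. If also $\Lambda(s)<0$, then $V<\int\ddot s^2$, and there is a mass spline $\psi=\varphi\,(1+\ii w)$ with $\varphi>0$, $|w|<1$ and $\dot w>0$ on $[0,1]$. The kernel of $q^*$ is then spanned by $\varphi$ and $\varphi w$.
\end{enumerate}
\end{restatable}
\begin{proof}
See Appendix~\ref{app:mass}.
\end{proof}

The proof uses the semidefinite relaxation familiar from phase retrieval \citep{waldspurger2015}, which is exact here. A related program describes Gaussian splines in \citet{chen2018}.

\section{The Rigid Phase}

In this section we treat $\Lambda>0$. Write $\mu_i=m_i\rho_i\,dx$, where the shapes $\rho_i$ are probability densities on a set $U$.

\begin{restatable}{theorem}{rigidthm}\label{thm:rigid}
Let $U\subset\R^d$ be a bounded open set with smooth boundary, let $\rho_0$ be smooth and positive on $\overline U$, and fix an integer $n\ge d+7$ and $A\ge1$. There are $\eps_0,C>0$, depending only on $U,\rho_0,n,A$, with the following property. For any knots and any data satisfying
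\[
s\ge A^{-1},\qquad\|s\|\le A,\qquad\Lambda(s)\ge A^{-1},\qquad\eps:=\big\|S[\rho_i-\rho_0]\big\|_{H(W^{n+2}(U))}\le\eps_0,
\]
the following hold.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:P} has exactly one normalized minimizer $P^*$. It is the law of
\[
z^y_t=\big(y+\xi_t(y),\ s(t)(1+\eta_t(y))\big),\qquad y\sim\rho_0,
\]
where $\xi_0=0$, $\eta_0=0$ and $\|(\xi,\eta)\|_{H(W^n(U))}\le C\eps$. Each map $y\mapsto y+\xi_t(y)$ is a diffeomorphism of class $W^n$ from $\overline U$ onto its image.
\item[(b)] With $\mu^*_t=\mu_t^{P^*}$, every normalized admissible plan $P$ satisfies
\[
\sup_t\WFR(\mu_t^P,\mu_t^*)^2\le\int\sup_td_{\mathfrak C}(z_t,z_t^{x_0})^2\,dP(z)\le C\Big(\int\cost\,dP-\mathcal P\Big).
\]
\item[(c)] The curve $\bar\mu_t=s(t)\,S[\sqrt{m_i}\,\rho_i](t)\,dx$ is a regular interpolant with $E$-cost at most $\mathcal P+C\eps^4$. In particular $\mathcal P\le\mathcal E\le\mathcal P+C\eps^4$.
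\end{enumerate}
\end{restatable}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

By (b), (c) and Theorem~\ref{thm:CS}, every regular interpolant with $E$-cost at most $\mathcal E+\eps^4$ stays within $O(\eps^2)$ of both $\mu^*$ and $\bar\mu$. The plan $P^*$ is obtained by an iteration that gains a factor $C\eps$ at each step. Each step inverts only linear problems in time alone or in space alone.

The proof constructs the trajectories and the Kantorovich potentials together. A direct implicit function argument loses a derivative, because the gradients of the unknown potentials are evaluated along the unknown maps. As in \citet{ebin1970}, we avoid the loss by working in Lagrangian variables and using a cancellation in the curl. Global optimality then follows from a calibration in the spirit of the pressure criterion of \citet{brenier1989}. Individual potentials need not be small when the knots are close. We therefore measure the whole family as a distribution of order two in time, and this is what removes the dependence on $N$.

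Because the constants do not depend on the knots, we also obtain a convergence rate. Note that \eqref{eq:Lambda} makes sense for every positive function in $H$.

\begin{restatable}{cor}{ratecor}\label{cor:rate}
Let $U,\rho_0,n$ be as in Theorem~\ref{thm:rigid}, and let $s^\circ\in H$ be positive with $\Lambda(s^\circ)>0$. There are $\eps_1,\delta_1,C>0$ with the following property. Let $\mu_t^\circ=s^\circ(t)^2\rho^\circ_t\,dx$, where the $\rho^\circ_t$ are probability densities on $U$ with $\rho^\circ_0=\rho_0$ and $\|\rho^\circ-\rho_0\|_{H(W^{n+2}(U))}\le\eps_1$. If $\delta=\max_i(t_{i+1}-t_i)\le\delta_1$, then the $P$-spline $\mu^*$ through the measures $\mu^\circ_{t_i}$ is unique, and
\[
\Big(\int_0^1\WFR(\mu_t^*,\mu_t^\circ)^2dt\Big)^{1/2}\le C\delta^2 .
\]
\end{restatable}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{The Degenerate Phase}

We now turn to $\Lambda<0$. Here the mass spline rotates. An optimal population must then have a spread of velocities that its marginals do not show, as in the Gaussian example of \citet{chewi2020}. We prove that this spread can be arranged to produce any small change of shape.

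\subsection{Shapes at No Cost}

\begin{restatable}{theorem}{blindthm}\label{thm:blind}
Assume \eqref{eq:M} and $\Lambda(s)<0$, and let $\psi$ be the mass spline of Proposition~\ref{prop:mass}(iii). Let $d\ge2$, and let $\rho$ be a probability measure on $\R^d$ that dominates a positive multiple of Lebesgue measure on a connected open set $U$. Fix a compact set $K\subset U$ and times $\tau_1<\dots<\tau_J$ in $[0,1]$ that include the knots. Then there are an integer $k$ and $\eps>0$ such that, for all smooth functions $\nu_1,\dots,\nu_J$ supported in $K$ with $\int\nu_j=0$ and $\|\nu_j\|_{C^k}\le\eps$, some plan $P$ satisfies
\[
\int\cost\,dP=V\qquad\text{and}\qquad\mu^P_{\tau_j}=|\psi(\tau_j)|^2\,(\rho+\nu_j\,dx),\quad j=1,\dots,J.
\]
For $d=1$ the same holds if in addition $\int e^{2\ii x}\nu_j(x)\,dx=0$ for all $j$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:blind}.
\end{proof}

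Since $\mathcal P\ge V$, each of these plans is optimal for its own data. Varying $\nu_j$ at the knots shows that $\mathcal P=V$ for all of these data, so the value depends on the masses alone. Varying $\nu_j$ at the other times shows that fixed data have an infinite-dimensional family of $P$-splines. Their small perturbations can be prescribed independently at any finite number of unobserved times.

The mechanism is of third order. Along a cone geodesic whose position moves in the direction of a unit vector $e$,
\[
\frac{d^3}{dt^3}\big[r^2\phi(x)\big]=\frac{|\Lv|^3}{r^4}\,(\partial_e^3+4\partial_e)\phi(x).
\]
For $d\ge2$, only constants are annihilated by all the operators $\partial_e^3+4\partial_e$, and constants measure the total mass. For $d=1$ there are also $\cos2x$ and $\sin2x$. The main work is to turn this observation into a mixture with \emph{nonnegative} weights that stays inside $U$.

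\subsection{The Gap between \texorpdfstring{$E$}{E}- and \texorpdfstring{$P$}{P}-Splines}

The same threshold decides whether the relaxation of Theorem~\ref{thm:CS} is tight for populations that only grow or shrink.

\begin{restatable}{theorem}{gapthm}\label{thm:gap}
Assume \eqref{eq:M}, and let $\mu_i=m_i\rho$ for a probability measure $\rho$ on $\R^d$, $d\ge1$. Then $\mathcal P=V$. If $\Lambda(s)\ge0$, then $\mathcal E=\mathcal P$. If $\Lambda(s)<0$, there is $\kappa>0$ such that $\mathcal E\ge\mathcal P+\kappa$ whenever $\rho$ is uniform on a ball of radius at most $\kappa$.
\end{restatable}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\section{Examples}

For three knots $\ddot s$ does not change sign. So if $s>0$, the sign of $\Lambda$ is that of $\sqrt{m_1}-(1-t_1)\sqrt{m_0}-t_1\sqrt{m_2}$. With equally spaced knots and masses $(1,m_1,4)$, the transition is at $m_1=9/4$. The masses $(1,3,4)$ are in the rigid phase. The masses $(1,2,4)$ give $\int\ddot s^2=12(3-2\sqrt2)^2<\frac34$ and are in the degenerate phase.

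If $\sqrt{m_i}$ is sampled from a positive function $s^\circ\in H$, then $\Lambda(s)\to\Lambda(s^\circ)$ as the mesh tends to zero (Appendix~\ref{app:rate}). Linear growth $m(t)=1+bt$, $b>0$, has a strictly concave square root, so it is rigid on fine meshes. Exponential growth $m(t)=b^t$, $1<b\le4$, has a strictly convex square root, and $\int\ddot s^2\le\int(\ddot s^\circ)^2\le\frac32(\log2)^3<\frac34$. It is therefore degenerate on fine meshes.

Theorems~\ref{thm:rigid} and~\ref{thm:blind} are local in the shapes, and the neighborhood in Theorem~\ref{thm:blind} depends on the times $\tau_j$. Neither covers $\Lambda=0$. We also make no claim that \eqref{eq:E} is attained when the shapes vary.

\appendix

\section{Analysis of the mass spline}\label{app:mass}

\massprop*
\begin{proof}
(i) Let $\mathbf K$ be the matrix of the quadratic form $a\mapsto\int|S[a_i]''|^2$ on $\R^{N+1}$. Minimize $\tr(\mathbf K\mathbf Y)$ over $\mathbf Y\succeq0$ with $\mathbf Y_{ii}=m_i$. The feasible set is compact and contains a positive definite matrix. Semidefinite duality therefore gives a minimizer $\mathbf Y$ and a vector $\lambda^*$ with
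\[
\mathbf K-\diag\lambda^*\succeq0,\qquad(\mathbf K-\diag\lambda^*)\mathbf Y=0 .
\]
The first relation gives $q^*\ge0$, so every competitor in \eqref{eq:V} costs at least $\sum\lambda_i^*m_i$.

An element $v$ of $\ker q^*$ is a natural cubic spline whose third derivative, extended by zero outside $[0,1]$, jumps by $\lambda_i^*v(t_i)$ at $t_i$. It is determined by $v(0)$ and $\dot v(0)$. Hence $\dim\ker q^*\le2$ and $\mathbf Y$ has rank at most two. So $\mathbf Y$ is the Gram matrix of points of the plane, and the spline through them costs $\tr(\mathbf K\mathbf Y)=\sum\lambda_i^*m_i$. This is therefore the value $V$, and the components of every mass spline lie in $\ker q^*$. The bound on $\cost$ follows from \eqref{eq:unroll}.

(ii) By \eqref{eq:jacobi} we have $q\ge0$, so every competitor costs at least $\sum\lambda_im_i=\int\ddot s^2$.

(iii) The Green function of $d^2/dt^2$ shows that any $v\in H(\C)$ differs from its chord $(1-t)v(0)+tv(1)$ by at most $t(1-t)\|\ddot v\|_{L^2}/\sqrt3$. Let $\underline s=\min(s(0),s(1))$, and let $\psi$ be any mass spline. By \eqref{eq:M}, for $0<t<1$ both $s$ and $\psi$ differ from their chords $l_s$, $l_\psi$ by less than $t(1-t)\underline s/2\le\underline s/8$. In particular $s>0$.

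At $t=t_1$ we have $|\psi|=s$, so $0\le l_s-|l_\psi|<t(1-t)\underline s$. Also $l_s+|l_\psi|\le2\max(s(0),s(1))$. Hence
\[
2t(1-t)\big(s(0)s(1)-\langle\psi(0),\psi(1)\rangle\big)=l_s^2-|l_\psi|^2<2t(1-t)s(0)s(1),
\]
and the angle between $\psi(0)$ and $\psi(1)$ is less than $\pi/2$. Rotate so that the positive real axis bisects it. Then $\varphi=\operatorname{Re}\psi\ge\underline s/\sqrt2-\underline s/8>0$, and $w=\operatorname{Im}\psi/\varphi$ satisfies $w(0)=-w(1)$ and $|w(1)|<1$.

Now let $\Lambda(s)<0$. Since $\varphi\in\ker q^*$, identity \eqref{eq:jacobi} holds with $(q^*,\varphi)$ in place of $(q,s)$. Thus $\Lambda(\varphi)\ge0$. If $w$ were constant it would vanish, and then $\varphi=s$, a contradiction. In particular $s$ is not a mass spline, so $V<\int\ddot s^2$.

Since $q^*(\varphi w)=0$, the nonzero function $\ell=\varphi^2\dot w$ minimizes the nonnegative form in \eqref{eq:Lambda} built from $\varphi$, and so does $|\ell|$. Hence $|\ell|$ is a $C^1$ solution of a linear second-order equation with Neumann conditions. A zero of $|\ell|$ would be a double zero, forcing $\ell\equiv0$. So $\dot w$ never vanishes, and after conjugating $\psi$ if necessary, $\dot w>0$. It follows that $|w|<1$. The functions $\varphi$ and $\varphi w$ are independent, so they span $\ker q^*$.
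\end{proof}

\section{Proof of uniqueness and regularity}\label{app:rigid}

\rigidthm*

In this appendix $C$ and $\kappa$ denote positive constants that depend only on $U,\rho_0,n,A$. We decrease $\eps_0$ finitely many times, and write $\langle k\rangle=1+|k|$.

\subsection{Function spaces}

Let $H_0(Y)$ consist of the elements of $H(Y)$ that vanish at $t=0$. We identify its dual with the Hilbert tensor product $H_0^*\otimes Y$. A bounded operator between Hilbert spaces then acts on $H_0(Y)$ and on $H_0(Y)^*$ with the same norm, and commutes with operations in time. Let $M(Y)\subset H_0(Y)^*$ be the subspace of functionals $p=\sum_{i=1}^Np_i\delta_{t_i}$, with the dual norm.

A bounded bilinear map $Y_1\times Y_2\to Y_3$, applied at each time, gives bounded maps
\begin{equation}\label{eq:products}
H(Y_1)\times H(Y_2)\to H(Y_3),\qquad H(Y_1)\times M(Y_2)\to M(Y_3),
\end{equation}
whose norms exceed the original one by at most an absolute factor. The first is the Leibniz rule. The second follows by duality from the first, applied to the transposed map $Y_1\times Y_3\to Y_2$.

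Fix a linear extension operator from $U$ to $\R^d$ that is bounded on every $W^k$ and produces functions supported in a fixed ball. Functions on $U$ are extended by it before any nonlinear expression is formed on $\R^d$. Since $n-1>d/2$, multiplication is bounded on $W^n\times W^n\to W^n$ and on $W^{n-1}\times W^k\to W^k$ for $0\le k\le n-1$. If $\xi$ is small in $W^n$, then $x=\mathrm{id}+\xi$ is a diffeomorphism of $\R^d$, and composition with $x$ is uniformly bounded on $W^k$ for $k\le n$ \citep{inci2013}. Differentiating twice in time, we get for $\xi$ small in $H(W^n)$
\begin{equation}\label{eq:compose}
\|F\circ x\|_{H(W^{n-1})}\le C\|F\|_{H(W^{n+1})} .
\end{equation}

\subsection{The reduced cost}

Write a normalized path starting at $y$ as $x=y+\xi$, $r=s(1+\eta)$, where $u=(\xi,\eta)\in H_0(\R^{d+1})$. By \eqref{eq:jacobi},
\begin{align*}
\mathcal J(u)&:=\cost(z)-\sum_{i=0}^N\lambda_ir_{t_i}^2\\
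&\phantom{:}=Q(\eta)+\int_0^1|r\ddot\xi+2\dot r\dot\xi|^2-2r\ddot r|\dot\xi|^2+r^2|\dot\xi|^4\,dt=Q(u)+\mathcal R(u).
\end{align*}
The integrand of $\mathcal R$ is a sum of monomials of degrees $3$ to $6$ in $u$, each with at most two second derivatives among its factors. So $\mathcal R$ is a sum of multilinear forms on $H_0(\R^{d+1})$ with norms at most $C$.

\begin{lemma}\label{lem:coercive}
We have $Q(u)\ge\kappa\|u\|^2$ on $H_0(Y)$ for every Hilbert space $Y$. Every normalized path satisfies $\mathcal J\ge0$ and
\[
\sup_tr_t^2\le C(1+\mathcal J),\qquad\|r^2e^{\ii k\cdot x}\|\le C\langle k\rangle^2(1+\mathcal J)\quad(k\in\R^d).
\]
If moreover $\mathcal J\le\kappa$, then $\|u\|^2\le C\mathcal J$.
\end{lemma}
\begin{proof}
With $\ell=s^2\dot u$ we have $Q(u)\ge A^{-1}\|\ell\|_{L^2}^2$. We also have $Q(u)\ge\kappa\|\dot\ell\|_{L^2}^2-C\|\ell\|_\infty^2\ge\frac\kappa2\|\dot\ell\|^2_{L^2}-C\|\ell\|_{L^2}^2$. Together these control $\|\ell\|_{H^1}$, and hence $\|u\|$.

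By \eqref{eq:unroll}, $\mathcal J\ge q(\psi^z)=Q(\psi^z/s-1)$, so $\|\psi^z-s\|^2\le C\mathcal J$. Hence $r^2$, $\dot r^2$ and $r^2|\dot x|^2$ are bounded by $C(1+\mathcal J)$, and so is $\|r^2\|$. The same bound holds for $\cost(z)=\mathcal J+\int\ddot s\,(r^2/s)''$, and for $\|\dot\Lv\|_{L^2}\le\cost(z)^{1/2}\sup r$. The second estimate now follows from
\[
(r^2e^{\ii k\cdot x})''=e^{\ii k\cdot x}\big((r^2)''+\ii k\cdot\dot\Lv+2\ii r\dot r\,k\cdot\dot x-r^2(k\cdot\dot x)^2\big).
\]

If $\mathcal J$ is small, $\psi^z$ is uniformly close to $s$, where modulus and argument are smooth. Thus $\|\eta\|^2+\|\theta\|^2\le C\mathcal J$, and $|\Lv|=r^2\dot\theta$ has squared $H^1$ norm at most $C\mathcal J$. The second integral in \eqref{eq:unroll} is at most $\mathcal J$, so $\|\Lv\|_{H^1}^2\le C\mathcal J$ as well. Since $\dot\xi=\Lv/r^2$, we get $\|\xi\|^2\le C\mathcal J$.
\end{proof}

\subsection{The optimality system}

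Now let $u$ depend on $y\in U$. Put $X=W^n(U;\R^{d+1})$ and $Z=W^{n-1}(U)\times W^{n-1/2}(\partial U)$. With $\mathbf n$ the outer normal, define $\mathcal A\colon X\to Z$ and $X^h\subset X$ by
\[
\mathcal A(\xi,\eta)=\big(2\rho_0\eta-\Div(\rho_0\xi),\ \xi\cdot\mathbf n\big),\qquad X^h=\{(\nabla h,2h):h\in W^{n+1}(U)\}.
\]
On $X^h$, the operator $\mathcal A$ is the Neumann problem for $4\rho_0h-\Div(\rho_0\nabla h)$, so it is an isomorphism onto $Z$. Thus $X=X^h\oplus X^v$ with $X^v=\ker\mathcal A$. Let $\Pi$ be the projection onto $X^v$ along $X^h$. Then $(\mathcal A,\Pi)\colon X\to Z\times X^v$ is an isomorphism.

\paragraph{The marginal constraints.}
Let $\nu=s^{-1}S[\sqrt{m_i}(\rho_i-\rho_0)]$. Since splines have least norm, $\|\nu\|_{H(W^{n+2})}\le C\eps$. Also $\rho_0+\nu_{t_i}=\rho_i$. Let $b\in C_c^\infty(\R^d)$ agree near $\partial U$ with the signed distance, positive outside $U$. For small $u\in H_0(X)$ and $x=\mathrm{id}+\xi$, set
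\[
G(u)=\Big((1+\eta)^2\rho_0-\big((\rho_0+\nu)\circ x\big)\det\nabla x,\ \ b\circ x|_{\partial U}\Big)\in H_0(Z).
\]
Suppose $G(u)$ vanishes at time $t$. Then the diffeomorphism $x_t$ is $C^1$-close to the identity and maps $\partial U$ into itself. It therefore maps each component of $\partial U$, and each component of the complement, onto itself. By change of variables,
\begin{equation}\label{eq:push}
(x_t)_\#\big((1+\eta_t)^2\rho_0\mathbf 1_U\big)=(\rho_0+\nu_t)\mathbf 1_U .
\end{equation}

Write $G(u)=\mathcal Au-(\nu,0)+G_2(u)$. Then $G_2(0)=0$, and $G_2$ has Lipschitz constant at most $C(R+\eps)$ on a ball of small radius $R$. Indeed, the terms without $\nu$ form a $C^2$ map of $u$ with derivative $\mathcal A$ at $0$. The term with $\nu$ is $C\eps$-Lipschitz, by the mean value formula and \eqref{eq:compose} applied to $\nu$ and $\nabla\nu$.

\paragraph{The multipliers.}
The multiplier at a knot has to be the differential of a function of the form $r^2h(x)$. The next lemma expresses this without loss of derivatives.

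\begin{lemma}\label{lem:curl}
There is a bounded bilinear map $B\colon X\times X\to X$ with the following property. Let $u=(\xi,\eta)\in X$ be small, let $p=(g,f)\in X$, and define $h$ on $\R^d$ by $h\circ x=f/(2(1+\eta))$. Then
\[
\Pi\big(p+B(u,p)\big)=0\quad\Longleftrightarrow\quad g=(1+\eta)^2(\nabla h)\circ x\ \text{ in }U .
\]
\end{lemma}
\begin{proof}
Differentiate $\frac12(1+\eta)f=(1+\eta)^2h\circ x$. Since the gradients $\nabla x_l$ of the components of $x$ form a basis, the right-hand condition is equivalent to $\frac12\nabla((1+\eta)f)=\sum_lg_l\nabla x_l+f\nabla\eta$. This reads
\[
g-\tfrac12\nabla f+\omega=0,\qquad\omega=\sum_lg_l\nabla\xi_l+\tfrac12(f\nabla\eta-\eta\nabla f).
\]
The field $\omega$ is bilinear in $(u,p)$ and lies in $W^{n-1}(\R^d)$. So does $\partial_j\omega_l-\partial_l\omega_j$, because the second derivatives cancel. Hence $\nabla\Div\omega-\Delta\omega\in W^{n-2}$. Put $\chi=-(1-\Delta)^{-1}\Div\omega\in W^n$. Then
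\[
\omega-\nabla\chi=(1-\Delta)^{-1}(\omega+\nabla\Div\omega-\Delta\omega)\in W^n .
\]
Take $B(u,p)=(\omega-\nabla\chi,-2\chi)|_U$. The claim follows because $X^h$ is the kernel of $(g,f)\mapsto g-\frac12\nabla f$, and this map sends $B(u,p)$ to $\omega$.
\end{proof}

\paragraph{Solving the system.}
We have $\mathcal R'(u)v=\int a_0\cdot v+a_1\cdot\dot v+a_2\cdot\ddot v$, where the $a_l$ are polynomials in $s,u$ and their first two derivatives, at least quadratic in $u$. For $u\in H_0(X)$ they satisfy $a_0,a_1\in L^1(X)$ and $a_2\in L^2(X)$. So $\mathcal R'$, applied at each $y$, maps $H_0(X)$ to $H_0(X)^*$, with Lipschitz constant $CR$ on the ball of radius $R\le1$. Regard $Q$ as an operator from $H_0(X)$ to its dual. We look for $(u,p)\in H_0(X)\times M(X)$ such that
\begin{equation}\label{eq:system}
2Qu+\mathcal R'(u)=p,\qquad\Pi\big(p+B(u,p)\big)=0,\qquad G(u)(t_i)=0\quad(1\le i\le N).
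\end{equation}

Consider first the linear system
\[
2Qu-p=F_1,\qquad\Pi p=F_2,\qquad\mathcal Au(t_i)=F_3(t_i),
\]
with $F_1\in H_0(X)^*$, $F_2\in M(X^v)$ and $F_3\in H_0(Z)$. Applying $\Pi$ gives $2Q\Pi u=\Pi F_1+F_2$, which determines $\Pi u$ by Lemma~\ref{lem:coercive}. Applying $\mathcal A$ shows that $2Q\mathcal Au-\mathcal AF_1$ must annihilate the subspace of functions vanishing at the knots, while $\mathcal Au-F_3$ must lie in that subspace. By the Lax--Milgram theorem this determines $\mathcal Au$. Then $\mathcal Ap=2Q\mathcal Au-\mathcal AF_1$ belongs to $M(Z)$. So there is a unique solution, and the solution operator has norm at most $C$, whatever the knots.

System \eqref{eq:system} is the fixed point problem obtained by inserting
\[
F_1=-\mathcal R'(u),\qquad F_2=-\Pi B(u,p),\qquad F_3=(\nu,0)-G_2(u).
\]
The image of $0$ has norm at most $C_1\eps$, for a constant $C_1$. By the Lipschitz bounds above and \eqref{eq:products}, the map is a contraction with ratio $C\eps$ on the ball of radius $2C_1\eps$. Let $(u^*,p)$ be its fixed point, and write $u^*=(\xi^*,\eta^*)$ and $p=(g,f)$. By \eqref{eq:push}, $u^*$ defines an admissible plan $P^*$ of the form stated in (a).

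Since $s\nu$ is a natural spline, \eqref{eq:jacobi} shows that $Q\nu$ annihilates the functions vanishing at the knots. So the first iterate $u^1$ is given by $\mathcal Au^1=(\nu,0)$ and $\Pi u^1=0$ at all times, and
\begin{equation}\label{eq:first}
\|u^*-u^1\|_{H(X)}\le C\eps^2 .
\end{equation}

\subsection{Calibration}\label{app:calibration}

Let $x^*=\mathrm{id}+\xi^*$, and let $h_1,\dots,h_N$ be the functions that Lemma~\ref{lem:curl} attaches to $(u^*(t_i),p_i)$. We claim that their Fourier transforms satisfy
\begin{equation}\label{eq:fourier}
\Big\|\sum_{i=1}^N\hat h_i(k)\,\delta_{t_i}\Big\|_{M(\C)}\le C\eps\langle k\rangle^{2-n}.
\end{equation}
By \eqref{eq:products} and a geometric series, $h\circ x^*=f/(2(1+\eta^*))$ has norm at most $C\eps$ in $M(W^n)$. Similarly $(\nabla x^*)^{-1}-I$ is bounded in $H(W^{n-1})$. The chain rule and induction then bound $(\partial^{\mathbf j}h)\circ x^*$ by $C\eps$ in $M(W^{n-|\mathbf j|})$, for every multi-index with $|\mathbf j|\le n$. Now
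\[
(\ii k)^{\mathbf j}\hat h_i(k)=\int(\partial^{\mathbf j}h_i)\circ x^*_{t_i}\ e^{-\ii k\cdot x^*_{t_i}}\det\nabla x^*_{t_i}\,dy ,
\]
where the integral is over a fixed ball. On that ball $e^{-\ii k\cdot x^*}\det\nabla x^*$ has norm at most $C\langle k\rangle^2$ in $H(L^2)$. One more use of \eqref{eq:products} gives \eqref{eq:fourier}.

For $y\in\R^d$ and $u=(\xi,\eta)\in H_0(\R^{d+1})$, define
\[
\Phi_y(u)=\sum_{i=1}^N\Big[(1+\eta_{t_i})^2h_i(y+\xi_{t_i})-h_i(y)\Big].
\]
By Fourier inversion, $\Phi_y(u)$ is $(2\pi)^{-d}$ times the integral over $k$ of the functional in \eqref{eq:fourier}, applied to
\[
(1+\eta)^2e^{\ii k\cdot(y+\xi)}-e^{\ii k\cdot y}\in H_0(\C).
\]
As a function of $u$ in the unit ball, this element has $C^2$ norm at most $C\langle k\rangle^4$. For an arbitrary normalized path, its norm is bounded by Lemma~\ref{lem:coercive}. Since $n\ge d+7$, the function $\langle k\rangle^{6-n}$ is integrable, and we obtain
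\begin{equation}\label{eq:Phi}
\|\Phi_y\|_{C^2(\|u\|\le1)}\le C\eps,\qquad|\Phi_y(u)|\le C\eps\,(1+\mathcal J(u))\quad\text{for every normalized path}.
\end{equation}

Fix $y\in\overline U$, and put $\mathcal J_y=\mathcal J-\Phi_y$ and $u^y=u^*(\cdot,y)$. Then $\|u^y\|\le C\eps$. Lemma~\ref{lem:curl} gives $\Phi_y'(u^y)=\sum_ip_i(y)\delta_{t_i}$. So the first equation of \eqref{eq:system}, evaluated at $y$, says that $u^y$ is a critical point of $\mathcal J_y$.

Choose $R\le1$, independent of $\eps$, so that $\mathcal J=Q+\mathcal R$ is uniformly convex on $\|u\|\le R$. By \eqref{eq:Phi}, so is $\mathcal J_y$ when $\eps_0$ is small. Thus
\begin{equation}\label{eq:convex}
\kappa\|u-u^y\|^2\le\mathcal J_y(u)-\mathcal J_y(u^y)\le C\|u-u^y\|^2\qquad(\|u\|\le R).
\end{equation}
In particular $\mathcal J_y(u^y)\le\mathcal J_y(0)=0$. For a path with $\|u\|>R$, Lemma~\ref{lem:coercive} bounds $\mathcal J$ below by a positive constant. For small $\eps_0$ we then have
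\[
\mathcal J_y(u)-\mathcal J_y(u^y)\ge\mathcal J-C\eps(1+\mathcal J)\ge\kappa(1+\mathcal J).
\]
The cone distance is at most the sum of the two radii, and it is Lipschitz in $(x,r)$ where $r$ is bounded. So in both cases
\begin{equation}\label{eq:calibration}
\mathcal J_y(u)-\mathcal J_y(u^y)\ge\kappa\sup_td_{\mathfrak C}(z_t,z_t^y)^2 .
\end{equation}

\begin{proof}[Proof of (a) and (b)]
Let $P$ be normalized and admissible. Then $x_0$ has law $\rho_0$, and
\[
\int\mathcal J_{x_0}(u)\,dP=\int\cost\,dP-\sum_{i=0}^N\lambda_im_i-\sum_{i=1}^N\int_Uh_i\,(\rho_i-\rho_0)\,dx .
\]
Subtracting the same identity for $P^*$ gives
\begin{equation}\label{eq:difference}
\int\cost\,dP-\int\cost\,dP^*=\int\big(\mathcal J_{x_0}(u)-\mathcal J_{x_0}(u^{x_0})\big)\,dP .
\end{equation}
With \eqref{eq:calibration}, this shows that $P^*$ is optimal and proves the second inequality in (b). If $P$ is optimal, then $z=z^{x_0}$ almost surely, so $P=P^*$. The first inequality in (b) comes from the coupling $(z_t,z_t^{x_0})$.
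\end{proof}

\begin{remark}
Suppose paths through the vertex are admitted, with the lower semicontinuous envelope of $\cost$ under uniform convergence as their cost. The bound in Proposition~\ref{prop:mass}(i) and the homogeneous form of \eqref{eq:calibration} both pass to uniform limits. For the latter, translate the approximating paths to a common starting point or, if the limit starts at the vertex, use the second bound in \eqref{eq:Phi}, which holds for all $y$. So the optimal plans we construct remain optimal.
\end{remark}

\subsection{Comparison with \texorpdfstring{$E$}{E}-splines}

\begin{proof}[Proof of (c)]
Put $\pi(u)=((1+\eta)^2\dot\xi,\dot\eta)$, and consider the system
\[
\mathcal Au=(\nu,0)-G_2(u),\qquad\Pi u(t)=-\int_0^t\Pi\Big(\pi(u)-\dot u+B\big(u,\pi(u)\big)\Big)dt'
\]
for $u\in H_0(X)$. The integrand is a sum of bounded multilinear maps from $H_0(X)$ to $H^1([0,1];X)$, each of degree at least two. So the system defines a contraction with ratio $C\eps$ on a ball of radius $C\eps$, and its first iterate is again $u^1$. By \eqref{eq:first}, its solution $\bar u=(\bar\xi,\bar\eta)$ satisfies $\|\bar u-u^*\|_{H(X)}\le C\eps^2$.

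We have $G(\bar u)=0$ at all times. By \eqref{eq:push}, the plan $\bar P$ defined by $\bar u$ has marginals $s^2(\rho_0+\nu_t)\mathbf 1_U\,dx=\bar\mu_t$. We also have $\Pi(\pi(\bar u)+B(\bar u,\pi(\bar u)))=0$. Lemma~\ref{lem:curl} then gives functions $\bar h_t$ such that, on $U$,
\[
\partial_t\bar\xi=(\nabla\bar h_t)\circ\bar x,\qquad\partial_t\bar\eta=2(1+\bar\eta)\,\bar h_t\circ\bar x .
\]
Since $W^n\subset C^4_b$, the formula defining $\bar h$ shows that $\bar h\in H^1([0,1];C^2_b)$. Thus $\bar P$ is the flow of $\alpha=\bar h+\dot s/(2s)$, and $\bar\mu$ is regular. By Theorem~\ref{thm:CS}, its $E$-cost is $\int\cost\,d\bar P$. By \eqref{eq:convex} and \eqref{eq:difference}, this is at most $\mathcal P+C\eps^4$.
\end{proof}

\subsection{The convergence rate}\label{app:rate}

\ratecor*
\begin{proof}
Constants may now depend on $s^\circ$. A function $v\in H(Y)$ that vanishes at the knots satisfies $\|v\|_{L^2}\le\delta^2\|\ddot v\|_{L^2}$. Hence $\|s-s^\circ\|_{L^2}\le C\delta^2$. The function $s^\circ-s$ is bounded in $H$ and orthogonal to $s$. It therefore tends weakly to zero with $\delta$, and $\|s^\circ-s\|^2=\langle s^\circ-s,s^\circ\rangle\to0$. The forms in \eqref{eq:Lambda} then converge in norm on $H^1$, so $\Lambda(s)\to\Lambda(s^\circ)$. Since also $\eps\le\eps_1$, Theorem~\ref{thm:rigid} applies with a fixed $A$ once $\delta_1$ and $\eps_1$ are small.

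Define $G^\circ$ like $G$, with $\rho^\circ-\rho_0$ in place of $\nu$. Then $G^\circ(u^*)$ has norm at most $C\eps_1$ in $H(Z)$ and vanishes at the knots. So its norm in $L^2(Z)$ is at most $C\delta^2$. At a fixed time $t$, the map $G^\circ_t-\mathcal A$ has a small Lipschitz constant near $0\in X$. A contraction in $X^h$ gives $v_t$ with
\[
G_t^\circ(u^*_t+v_t)=0,\qquad\|v_t\|_X\le C\|G_t^\circ(u_t^*)\|_Z .
\]
By \eqref{eq:push}, $u_t^*+v_t$ lifts the measure $s(t)^2\rho_t^\circ\,dx$. Coupling the two lifts through $y$ gives $\WFR(\mu_t^*,\mu_t^\circ)\le C\|G_t^\circ(u_t^*)\|_Z+|s(t)-s^\circ(t)|$. It remains to integrate in time.
\end{proof}

\section{Proof of degeneracy}\label{app:blind}

\blindthm*

Write $\psi=\varphi(1+\ii w)$ and $w_j=w(\tau_j)$. These are $J\ge3$ distinct points of $(-1,1)$. Call a path \emph{free} if $\cost(z)=\sum_i\lambda_i^*r_{t_i}^2$. A plan carried by free paths, with mass $m_i$ at $t_i$, costs exactly $V$.

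Free paths are plentiful. Take $\zeta',\zeta''\in\C$ such that $\zeta=\varphi\,(\zeta'+\zeta''w)$ does not vanish, and write $\zeta=re^{\ii\theta}$. For any $y\in\R^d$ and any unit vector $e$, the path
\begin{equation}\label{eq:free}
z=(y+\theta e,\ r)
\end{equation}
has $\cost(z)=\int|\ddot\zeta|^2$. It is free because both components of $\zeta$ lie in $\ker q^*$.

Fix $\bar w$ with $\max|w|<\bar w<1$. The motionless paths with $r=\varphi(\bar w+w)$, $r=\varphi(\bar w-w)$ or $r=\varphi$ are free. The squares of the three factors form a basis of the quadratic polynomials in $w$, and
\begin{equation}\label{eq:rest}
1+w^2=\tfrac12(\bar w+w)^2+\tfrac12(\bar w-w)^2+(1-\bar w^2)\cdot1
\end{equation}
has positive coefficients in this basis. Motionless paths can therefore absorb any small error that is quadratic in $w$.

\subsection{A one-dimensional lemma}

Let $\omega(\sigma)=\cosh^{-2}\sigma$. Let $\mathcal F$ be the Fr\'echet space of smooth functions on $\R$ for which all the norms $|F|_k=\max_{l\le k}\sup|F^{(l)}|/\omega$ are finite. It contains $\omega$, and translations act smoothly on it. Write $\partial=d/d\sigma$ and $\mathsf D=\partial^3-\partial$. For $a,b>1$ define
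\[
T_j(a,b)F(\sigma)=(w_j+a)(w_j+b)\,F\Big(\sigma+\log\frac{w_j+a}{w_j+b}\Big).
\]

\begin{lemma}\label{lem:line}
There are an integer $k$, a constant $C$, a finite positive measure $\varpi$ with compact support in $(1,\infty)^2$, and a polynomial $\Xi(w)$ of degree at most two with coefficients in $\mathcal F$, with the following property. For every $\eps>0$ and every $G\in\mathcal F^J$ with $\max_j|G_j|_k\le\eps$, there are functions $0\le F_{a,b}\le C\eps\,\omega$ such that
\[
\int T_j(a,b)F_{a,b}\,d\varpi(a,b)=\mathsf DG_j+\eps\,\Xi(w_j),\qquad j=1,\dots,J.
\]
The function $F_{a,b}(\sigma)$ is jointly measurable in $(a,b,\sigma,G)$.
\end{lemma}

\begin{proof}
\emph{Step 1: signed weights.} We isolate one time by differentiation, as is done for sums of ridge functions \citep{diaconis1984}. Let $\pi_l(X)=(X+1)X\cdots(X+2-l)$, a product of $l$ factors, so that $\pi_3(\partial)=\mathsf D$. Direct differentiation gives
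\begin{equation}\label{eq:derT}
\partial_a^lT_j=(w_j+a)^{-l}\pi_l(\partial)T_j,\qquad\partial_b^lT_j=(w_j+b)^{-l}\pi_l(-\partial)T_j .
\end{equation}
Inverting a Vandermonde matrix, choose smooth $c_{jl}(a)$ with $\sum_{l<J}c_{jl}(a)(w_i+a)^{-l}=\delta_{ij}$. Since $\pi_l$ divides $\pi_J$,
\[
\sum_{l<J}c_{jl}(a)\,(\pi_J/\pi_l)(\partial)\,\partial_a^lT_i=\delta_{ij}\,\pi_J(\partial)T_j .
\]
Derivatives in $b$ produce $\delta_{ij}\pi_J(-\partial)T_j$ in the same way.

The roots of $\pi_J$ are $-1,0,1,\dots,J-2$. So the greatest common divisor of $\pi_J(X)$ and $\pi_J(-X)$ is $X^3-X$. By B\'ezout's identity there are differential operators $\mathsf R_j$ in $(a,b,\sigma)$, with smooth coefficients independent of $\sigma$, such that $\mathsf R_jT_i=\delta_{ij}\mathsf DT_j$.

Take $\chi\in C_c^\infty((2,3)^2)$ with integral one. Let $\mathsf R_j^*$ be the formal adjoint in the variables $(a,b)$ only, and set
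\[
F_{a,b}[G]=\sum_j\mathsf R_j^*\big(\chi\,T_j^{-1}G_j\big).
\]
All operators in $\sigma$ here commute. Integration by parts gives
\begin{equation}\label{eq:signed}
\iint T_i(a,b)F_{a,b}[G]\,da\,db=\mathsf DG_i .
\end{equation}
Only finitely many derivatives and bounded translations are involved. So there are $k$ and $\delta>0$ such that $|F_{a,b}[G]|\le\omega$ whenever $|G|_k:=\max_j|G_j|_k\le\delta$.

\emph{Step 2: nonnegative weights reach a dense set.} Expand $T_j$ in $a$ around $a=b$. By \eqref{eq:derT} and $T_j(b,b)=(w_j+b)^2$,
\begin{equation}\label{eq:taylor}
T_j(a,b)=\sum_{l=0}^2\frac{(a-b)^l}{l!}(w_j+b)^{2-l}\pi_l(\partial)+\mathsf D\,\Gamma_j(a,b),
\end{equation}
where
\[
\Gamma_j(a,b)=\int_b^a\frac{(a-a')^2}{2(w_j+a')^3}\,T_j(a',b)\,da' .
\]
The sum in \eqref{eq:taylor} is a quadratic polynomial in $w_j$.

Let $\mathcal K\subset\mathcal F^J$ be the convex cone generated by the vectors $\Gamma(a,b)F=(\Gamma_j(a,b)F)_j$ with $F\ge0$. As $a\to b^\pm$,
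\[
6|a-b|^{-3}\,\Gamma_j(a,b)F\to\pm\frac{F}{w_j+b}\quad\text{in }\mathcal F .
\]
The vectors $(1/(w_j+b))_j$ span $\R^J$, since Cauchy matrices are invertible. Every $F\in\mathcal F$ is the difference of the nonnegative functions $F+|F|_0\,\omega$ and $|F|_0\,\omega$. Hence $\mathcal K$ is dense in $\mathcal F^J$.

\emph{Step 3: conclusion.} Let $G^0=\iint_{[2,3]^2}\Gamma(a,b)\omega\,da\,db$. By Step 2 there is a finite sum $G^1=\sum_l\Gamma(a_l,b_l)F_l$, with $F_l\ge0$ and distinct points $(a_l,b_l)$, such that $|G^0+G^1|_k\le\delta/2$. Let $\varpi$ be Lebesgue measure on $[2,3]^2$ plus unit atoms at these points.

Given $G$ with $|G|_k\le\delta/2$, put the weight $F_l$ on the $l$-th atom, and elsewhere on the square put
\[
\omega+F_{a,b}[G-G^0-G^1]\ \ge0 .
\]
By \eqref{eq:signed} and \eqref{eq:taylor}, the resulting integral equals
\[
\mathsf DG^1_j+\mathsf DG_j^0+\mathsf D(G_j-G_j^0-G_j^1)+\Xi(w_j)=\mathsf DG_j+\Xi(w_j).
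\]
Here $\Xi$ collects the quadratic parts coming from the $F_l$ and from $\omega$, so it does not depend on $G$. For general $\eps$, apply this to $\delta G/(2\eps)$, multiply by $2\eps/\delta$, and rename $2\Xi/\delta$ as $\Xi$.
\end{proof}

\subsection{From the line to a box}

Consider a box $\{y+\theta e:y\in\Sigma,\ 0<\theta<\beta\}\subset U$, where $0<\beta<\pi$ and $\Sigma$ is an open $(d-1)$-dimensional cube orthogonal to $e$. The coordinate
\[
\sigma=\log\frac{\sin\theta}{\sin(\beta-\theta)}
\]
maps $(0,\beta)$ onto $\R$. Put $\gamma(\sigma)=2(\cosh\sigma+\cos\beta)$, so that $d\sigma/d\theta=\gamma/\sin\beta$. For $\zeta_1,\zeta_2>0$, the argument of $\zeta_1+\zeta_2e^{\ii\beta}$ has coordinate $\sigma=\log(\zeta_2/\zeta_1)$, and its squared modulus is $\zeta_1\zeta_2\gamma(\sigma)$.

Take the free paths \eqref{eq:free} with
\[
\zeta=\varphi\,\big(e^{-\sigma_0/2}(w+a)+e^{\sigma_0/2}(w+b)\,e^{\ii\beta}\big).
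\]
They stay in the box. Give the label $\sigma_0$ the weight $F(\sigma_0)\,d\sigma_0$. The mass at time $\tau_j$ then has density $\varphi(\tau_j)^2\,\iota(T_j(a,b)F)$ with respect to $d\theta$, where
\[
\iota F=\gamma^2F/\sin\beta .
\]
By the choice of $\omega$, the map $\iota$ sends $\mathcal F$ to bounded functions.

For a smooth function $g$ of $\theta$,
\begin{equation}\label{eq:bol}
(\partial_\theta^3+4\partial_\theta)g=\iota\,\mathsf D\big(\gamma g/\sin^2\beta\big).
\end{equation}
This is an instance of the lemma of \citet{bol1949}. To verify it, note that the two third-order operators have the same leading coefficient. They also have the same kernel, because the functions $e^{-\sigma}/\gamma$, $1/\gamma$ and $e^\sigma/\gamma$ are multiples of $\sin^2(\beta-\theta)$, $\sin\theta\sin(\beta-\theta)$ and $\sin^2\theta$.

Now let $g_1,\dots,g_J$ be smooth and supported in a fixed compact subset of the box, with $\|g_j\|_{C^k}\le\eps$. Apply Lemma~\ref{lem:line}, with a fixed multiple of $\eps$, to $G_j=\gamma g_j/\sin^2\beta$ on each line, and integrate over $y\in\Sigma$. We obtain a plan carried by free paths whose density at time $\tau_j$ is
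\begin{equation}\label{eq:box}
\varphi(\tau_j)^2\Big((\partial_e^3+4\partial_e)g_j+\eps\,\widetilde\Xi(w_j)\Big).
\end{equation}
Here $\widetilde\Xi$ is a polynomial of degree at most two. Its coefficients are bounded functions that vanish outside the box and do not depend on $g$ or $\eps$.

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $d\ge2$. We first show that every coordinate derivative is a combination of finitely many operators $\partial_e^3+4\partial_e$, with constant-coefficient differential operators as coefficients. In the plane of the first two coordinates put $\mathsf p=\frac12(\partial_1-\ii\partial_2)$. For $e=(\cos\vartheta,\sin\vartheta)$,
\[
\partial_e^3+4\partial_e=e^{3\ii\vartheta}\mathsf p^3+e^{\ii\vartheta}(3\mathsf p^2\bar{\mathsf p}+4\mathsf p)+\text{complex conjugates}.
\]
The four angles $\vartheta=0,\frac\pi4,\frac\pi2,\frac{3\pi}4$ separate the four terms. Moreover,
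\[
(4-3\mathsf p\bar{\mathsf p})(3\mathsf p^2\bar{\mathsf p}+4\mathsf p)+9\bar{\mathsf p}^2\,\mathsf p^3=16\,\mathsf p .
\]
Real and imaginary parts give the claim for $\partial_1$ and $\partial_2$. The other coordinates are treated in the same way.

Let $\tilde\nu_j=(1+w_j^2)\nu_j$. It has integral zero and $U$ is connected. So it is the divergence of a smooth field supported in a fixed compact subset of $U$, with each $C^l$ norm bounded by a multiple of $\|\nu_j\|_{C^l}$. (A partition of unity and a chain of overlapping cubes reduce this to one cube, where one integrates one variable at a time.) By the previous paragraph,
\[
\tilde\nu_j=\sum_e(\partial_e^3+4\partial_e)g_{j,e},\qquad\|g_{j,e}\|_{C^k}\le C\|\nu_j\|_{C^{k+2}},
\]
where the sum is finite and the $g_{j,e}$ are supported in a fixed compact subset of $U$. For $d=1$ we get the same by solving $g_j'''+4g_j'=\tilde\nu_j$ with zero data to the left of $K$. The moment conditions make $g_j$ vanish to the right of $K$.

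Split each $g_{j,e}$ by a fixed partition of unity subordinate to finitely many boxes with axis $e$, and add the plans \eqref{eq:box}. If $\|\nu_j\|_{C^{k+2}}\le\eps$, the result is a plan carried by free paths, with densities
\[
\varphi(\tau_j)^2\big(\tilde\nu_j+\eps\,\widehat\Xi(w_j)\big).
\]
The polynomial $\widehat\Xi$ has degree at most two, and its coefficients are fixed bounded functions vanishing outside $U$. By \eqref{eq:rest} and the lower bound on $\rho$, for small $\eps$ there are nonnegative measures $\rho^+,\rho^-,\rho^0$ with
\[
(1+w^2)\rho-\eps\,\widehat\Xi(w)\,dx=(\bar w+w)^2\rho^++(\bar w-w)^2\rho^-+\rho^0 .
\]
Add motionless paths of the three types, distributed according to these measures. The total plan is carried by free paths, and its marginal at $\tau_j$ is $\varphi(\tau_j)^2(1+w_j^2)(\rho+\nu_j\,dx)$. Its masses at the knots are the $m_i$, so it costs $V$. This proves the theorem, with $k+2$ in place of $k$.
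\end{proof}

\section{Proof of the relaxation gap}\label{app:gap}

\gapthm*
\begin{proof}
If $\Lambda(s)\ge0$, the curve $s^2\rho$ is regular with $\alpha=\dot s/(2s)$. Its $E$-cost is $\int\ddot s^2=V$, so $\mathcal E=\mathcal P=V$.

Let $\Lambda(s)<0$. The motionless paths in \eqref{eq:rest} give $\mathcal P=V$. Suppose the last claim fails. Then there are balls, which we may center at the origin, with radii $R_n\to0$, and regular interpolants whose costs tend to $V$. Let $P_n$ be their plans from Theorem~\ref{thm:CS}. Put $\mathcal J^*(z)=\cost(z)-\sum_i\lambda_i^*r_{t_i}^2\ge q^*(\psi^z)$. Then $\int\mathcal J^*dP_n\to0$, and $\int\|\psi^z\|^2dP_n$ is bounded.

The form $q^*$ differs from the squared norm of $H$ by a form of finite rank, so it is coercive modulo its kernel. Projecting $\psi^z$ onto the kernel gives polynomials $p^z$ of degree at most two such that
\[
\int\big\|r^2-\varphi^2p^z(w)\big\|_{C^1}\,dP_n\to0 .
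\]
The mass constraints at three knots force $\int p^zdP_n\to1+w^2$. So $\int r^2dP_n\to|\psi|^2$ in $C^1$.

At each knot, $\int|\nabla\alpha_{t_i}|^2d\mu_i=\int r_{t_i}^2|\dot x_{t_i}|^2dP_n$ is bounded. The Poincar\'e inequality on the ball gives constants $\bar\alpha_{i,n}$ with $\int|\alpha_{t_i}-\bar\alpha_{i,n}|^2d\mu_i\le CR_n^2$. Since $(r^2)'=4\alpha_t(x)r^2$, the quantity $(r^2)'-4\bar\alpha_{i,n}r^2$ at $t_i$ tends to zero in $L^1(P_n)$. Integrating it shows that $4\bar\alpha_{i,n}\to(\log|\psi|^2)'(t_i)$. Therefore $(r^2/|\psi|^2)'(t_i)\to0$ in $L^1(P_n)$.

As $\dot w>0$, the polynomial
\[
(1+w^2)(p^z)'(w)-2w\,p^z(w)
\]
tends to zero in $L^1(P_n)$ at three distinct points. It has degree at most two, so its coefficients tend to zero. It depends linearly on $p^z$ and vanishes only for multiples of $1+w^2$. Since $r_0=|\psi(0)|$, we conclude that $\int\big\|r^2-|\psi|^2\big\|_{C^1}dP_n\to0$.

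We can thus choose paths $z^n$ with $\mathcal J^*(z^n)\to0$, $r^n\to|\psi|$ uniformly, and $x^n_0,x^n_1\to0$. Their costs are bounded and their radii are bounded away from zero, so they are bounded in $H$. A subsequence converges weakly in $H$, and in $C^1$, to a path $z$. By lower semicontinuity $z$ is free. It satisfies $r=|\psi|$ and $x_0=x_1$.

Because $z$ is free, the components of $\psi^z$ lie in $\ker q^*$, and the second integral in \eqref{eq:unroll} vanishes. The first fact and $|\psi^z|=|\psi|$ show that $\psi^z$ is an orthogonal image of $\psi$. So $|\Lv|=\varphi^2\dot w$ never vanishes. The second fact then shows that the direction of $\Lv=r^2\dot x$ is constant. This contradicts $x_0=x_1$.
\end{proof}

\end{document}
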